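\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{AS}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Optimal Number of Synchronization Steps in Inexact Distributed Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider peers that minimize a strongly convex sum of smooth convex functions by exchanging gradients with arbitrary bounded errors and occasionally averaging without error. Ranaweera \emph{et al.} proved linear convergence to a neighborhood of the solution in this setting. We develop an algorithm that converges to the solution itself at the accelerated linear rate, and we bound its number of error-free steps. For condition number $\kappa$, it reaches the earlier neighborhood with $O(\kappa^{1/3})$ such steps, plus an iterated logarithm of the initial gap. The earlier algorithm can need order $\kappa$ of them, and optimal methods that use only error-free communication need order $\sqrt\kappa$. We also prove a lower bound for methods in which all peers run the same linear recursion, with arbitrarily adaptive coefficients and synchronization times. It matches our bound in the condition number, the accuracy, the error level and the number of peers, up to an absolute constant and the iterated logarithm. The convergence result extends to any connected graph without bounded gradients.
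\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, inexact algorithms, acceleration, communication complexity
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{istributed} gradient methods let several subsystems (SSs) minimize a sum of private objectives without a central controller. Each SS keeps a replica of the decision variable and updates it with gradients received from its peers. Over imperfect links, different SSs receive different vectors, and the replicas drift apart. Error-free communication removes the drift but is expensive, so one would like to know how much of it is needed.

The closest work is that of Ranaweera, Weeraddana, Dharmawansa and Fischione~\cite{source}, whose model we adopt. They combine inexact gradient descent with error-free averaging, triggered by a local test. Their main result gives linear convergence to a neighborhood of the solution. It does not bound the number of averaging steps below the number of iterations, and once the gradient is small their algorithm averages at every iteration.

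Works on inexact oracles~\cite{dgn,ajalloeian,vasin,gaucher} treat a single sequence of iterates. For gradient errors of norm $\eta$ and strong convexity constant $\mu$, an objective error of order $\eta^2/\mu$ is attainable at an accelerated rate; see~\cite{gaucher} and the references there. In a peer network, however, keeping a single sequence requires synchronization at every iteration. Error feedback and error reset~\cite{stich,danilova,gao,cser} and adaptive quantization~\cite{magnusson} achieve smaller errors. They require the sender to know or control the distortion, which is not the case for link errors.

Other works use error-free communication only. Distributed accelerated gradient descent then reduces a gap $\Delta_0$ to $\delta$ in $O(\sqrt\kappa\log(\Delta_0/\delta))$ rounds, where $\kappa$ is the condition number. Under span assumptions this order is optimal, even with unlimited local computation~\cite{arjevani,scaman}. To our knowledge, no smaller number of error-free rounds has been established in the model of~\cite{source}.

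In this paper, we show that the inexact links allow polynomially fewer error-free rounds, with no loss in the order of the iteration count. Our algorithm drives all three error measures of~\cite[Prop.~1]{source} to zero. Above a critical accuracy, its number of synchronizations grows as $\delta^{-1/3}$, and it is of order $\kappa^{1/3}$ at $\delta=\eta^2/\mu$. A lower bound shows that this law is optimal in a class that contains both our algorithm and that of~\cite{source}. The network is taken to be fully connected until the last part of the Appendix.

Several tools are borrowed. The local recursion is a known form of Nesterov's method~\cite{nesterov,tseng}. Nesting it in an accelerated proximal loop follows~\cite{monteiro,catalyst,liang}. Virtual error-free iterates are standard in the analysis of error feedback~\cite{mania,stich}, and accumulated compression errors are reset at synchronization in~\cite{cser}. The lower bound starts from Nesterov's chain function, as does~\cite{arjevani}. The new ingredients are Lemma~\ref{lem:block}, which charges the drift only once per block of accelerated iterations, and the construction in Lemma~\ref{lem:hard}, where small errors cancel much larger gradients.

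\section{Problem Formulation}
Let $N\ge2$ SSs, indexed by $\mathcal N=\{1,\dots,N\}$, solve
\begin{equation}
\text{minimize}\quad f(x)=\textstyle\sum_{i=1}^N f_i(x),\qquad x\in\R^n,
\end{equation}
from a common point $x^{(0)}$. Write $x^\star$ for the minimizer and $f^\star=f(x^\star)$. All norms are Euclidean.

\begin{assumption}\label{as:f}
Each $f_i$ is convex and $L_i$-smooth with $L_i>0$, and $f$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}

Put $L=\sum_iL_i$ and $\kappa=L/\mu$. In~\cite{source} each $f_i$ is $\ell_i$-strongly convex, which implies \textbf{AS}~\ref{as:f} with $\mu=\sum_i\ell_i$.

\begin{assumption}\label{as:e}
At iteration $k$, SS $i$ receives $h_{ij}^{(k)}=\nabla f_j(x_j^{(k)})+\epsilon_{ij}^{(k)}$ from each SS $j\ne i$. Here $x_j^{(k)}$ is the replica of SS $j$, and $\|\epsilon_{ij}^{(k)}\|\le\epsilon$ for a given $\epsilon>0$.
\end{assumption}

The errors may be adversarial, and no SS observes them. Each SS knows $N,L,\mu,\epsilon$. By adding its own gradient to the received vectors, SS $i$ obtains
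\begin{equation}\label{eq:h}
h_i^{(k)}=g^{(k)}+\epsilon_i^{(k)},\qquad g^{(k)}\triangleq\textstyle\sum_j\nabla f_j(x_j^{(k)}),\qquad\|\epsilon_i^{(k)}\|\le\eta\triangleq(N-1)\epsilon .
\end{equation}
As in~\cite{source}, computation based on~\eqref{eq:h} is called \texttt{IndComp}, and error-free averaging (equivalently, summation) is called \texttt{IntSync}. Our \texttt{IntSync} steps average at most two vectors per SS. Charging for each vector separately would at most double our counts.

The algorithm of~\cite{source} uses $x_i^{(k+1)}=x_i^{(k)}-\gamma h_i^{(k)}$ with $\gamma\le1/L$, and averages the replicas. It guarantees
\begin{equation}\label{eq:old}
\limsup_{k\to\infty}\big(f(x_i^{(k)})-f^\star\big)\le\frac{\epsilon^2N^2}{2(\ell-L\bar r^2)},
\end{equation}
with corresponding positive bounds on $\|\nabla f(x_i^{(k)})\|$ and $\|x_i^{(k)}-x^\star\|$. Here $\ell=\min_i\ell_i$, $\bar r=r/(1-r)$, and $0<r<\sqrt\ell/(\sqrt L+\sqrt\ell)$ is a design parameter.

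Removing the floor in~\eqref{eq:old} is easy if every gradient is sent without error. The problem we address is to pass from a known bound $\Delta_0\ge f(x^{(0)})-f^\star$ to accuracy $\delta$ with as few \texttt{IntSync} steps as possible.\footnote{One extra \texttt{IntSync} step provides the valid choice $\Delta_0=\|\nabla f(x^{(0)})\|^2/(2\mu)$.} The answer is expressed through
\begin{equation}\label{eq:Phi}
\delta_c=\frac{\eta^2}{\sqrt{\mu L}},\qquad R=\Big(\frac{\min\{\Delta_0,\delta_c\}}{\delta}\Big)^{1/3},\qquad\Phi=\sqrt\kappa\,\ln(1+R).
\end{equation}

\section{Algorithm Development}
We first study a block of \texttt{IndComp} iterations. We then assemble blocks into an algorithm and prove the lower bound.

\subsection{Evolutionary Characteristics of a Block}
Fix a block length $H\ge1$ and set
\[
a_k=\frac{k+1}{4L},\qquad A_k=\sum_{t<k}a_t=\frac{k(k+1)}{8L},\qquad A=A_H,\qquad\beta_k=1+\frac{A_k}{A},\qquad\lambda=\frac A2=\frac{H(H+1)}{16L}.
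\]
Within a block, $k$ counts iterations from its start. SS $i$ begins at a center $c_i$, sets $u_i^{(0)}=v_i^{(0)}=c_i$, and computes for $k=0,\dots,H-1$
\begin{equation}\label{eq:block}
x_i^{(k)}=\frac{A_ku_i^{(k)}+a_kv_i^{(k)}}{A_{k+1}},\qquad
v_i^{(k+1)}=c_i-\frac1{\beta_{k+1}}\sum_{t\le k}a_th_i^{(t)},\qquad
u_i^{(k+1)}=\frac{A_ku_i^{(k)}+a_kv_i^{(k+1)}}{A_{k+1}}.
\end{equation}

Let $c$ be a point with $\|c_i-c\|\le D_0$ for all $i$. Define \emph{virtual} sequences $v^{(k)},u^{(k)}$ by the last two formulas of~\eqref{eq:block}, starting from $c$ and with $c,g^{(t)}$ in place of $c_i,h_i^{(t)}$. The gradients in $g^{(t)}$ are still those at the actual replicas. Write $u_i=u_i^{(H)}$, $u=u^{(H)}$ and $w_i^{(k)}=v_i^{(k)}-v^{(k)}$. With $D\triangleq D_0+\lambda\eta$, the Appendix shows that
\begin{equation}\label{eq:drift}
\|w_i^{(k)}\|\le D,\qquad\|u_i-u\|\le D,\qquad\|w_i^{(k+1)}-w_i^{(k)}\|\le a_k\eta .
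\end{equation}
Thus the drift is bounded, and it also changes slowly.

One \texttt{IntSync} step recovers the virtual endpoint exactly. With $\theta_t=(a_t/A)\sum_{k=t}^{H-1}a_k/\beta_{k+1}$, SS $i$ accumulates from its own exact gradients
\[
p_i=\sum_{t<H}\theta_t\nabla f_i(x_i^{(t)}),\qquad\bar g_i=\frac1A\sum_{t<H}a_t\nabla f_i(x_i^{(t)}).
\]
Put $p=\sum_ip_i$ and $\bar g=\sum_i\bar g_i$. Since $u=A^{-1}\sum_{k<H}a_kv^{(k+1)}$, we have
\begin{equation}\label{eq:recover}
u=c-p .
\end{equation}

\subsection{Algorithm and Its Convergence Analysis}
Let $\bar H=\lceil16\sqrt\kappa\rceil$ and $W=2^{12}L\eta^2/\mu^2$. Algorithm~\ref{alg} maintains a common point $z$ and a number $\Delta$, which bounds $f(z)-f^\star$ between passes. Every SS computes the next synchronization time from $\Delta$, so no trigger message is needed.

\begin{algorithm}[H]
\caption{Accelerated \texttt{IndComp}--\texttt{IntSync}}\label{alg}
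\begin{algorithmic}[1]
\State $z\gets x^{(0)}$, $\Delta\gets\Delta_0$
\While{$\Delta>256W$}\Comment{long pass}
\State $J\gets\lceil\log_{16}(\Delta/W)\rceil$
\State Run $J$ blocks of length $\bar H$. The first has $c_i=z$, and each later one has $c_i$ equal to the preceding $u_i$.
\State \texttt{IntSync}: subtract from $z$ the sum of the vectors $p_i$ over all SSs and all $J$ blocks
\State $\Delta\gets(1+J^2)W$
\EndWhile
\Loop\Comment{halving pass}
\State $H\gets\min\{\bar H,\max\{1,\lfloor(\Delta/(9\delta_c))^{1/3}\rfloor\}\}$, \ $M\gets\lceil16\sqrt\kappa/H\rceil$, \ $\lambda\gets H(H+1)/(16L)$, \ $q\gets z$
\For{$s=0,\dots,M-1$}
\State $c\gets(sz+2q)/(s+2)$. Run one block of length $H$ with all $c_i=c$.
\State \texttt{IntSync}: obtain $p$ and $\bar g$, then set $z\gets c-p$ and $q\gets q-\frac{(s+1)\lambda}2\bar g$
\EndFor
\State $\Delta\gets\Delta/2$
\EndLoop
\end{algorithmic}
\end{algorithm}

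In the following statement $k$ is the global iteration index, and $\log^*t$ is the number of applications of $\log_2$ needed to bring $t$ to at most $1$.

\begin{prop}\label{prop:upper}
Under \textbf{AS}~\ref{as:f} and \textbf{AS}~\ref{as:e}, Algorithm~\ref{alg} has the following properties for every admissible sequence of errors.
\begin{enumerate}
\item Let $0<\delta\le\min\{\Delta_0/2,L\eta^2/\mu^2\}$. All SSs hold a common point $z$ with $f(z)-f^\star\le\delta$ after at most
\[
32\sqrt\kappa\,\log_2(2\Delta_0/\delta)\ \text{ iterations}\qquad\text{and}\qquad3000\,\Phi+\log^*(\Delta_0/W)\ \text{ \texttt{IntSync} steps}.
\]
\item In all passes that start with $\Delta<72\delta_c$, the replicas coincide and
\[
\|x_i^{(k)}-x^\star\|^2\le(4\Delta_0/\mu)\,2^{-k/(32\sqrt\kappa)} .
\]
In particular, $f(x_i^{(k)})-f^\star$, $\|\nabla f(x_i^{(k)})\|$ and $\|x_i^{(k)}-x^\star\|$ all converge linearly to zero.
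\end{enumerate}
\end{prop}

The proof rests on three lemmas, which are proved in the Appendix. The first says that a block acts like one gradient step of size $\lambda$, which is of order $H^2/L$.

\begin{lemma}\label{lem:block}
For a block with $H\ge2$ there is an affine function $m\le f$ with gradient $\bar g$ such that
\begin{equation}\label{eq:step}
f(u)\le m(c)-\frac\lambda2\|\bar g\|^2+\rho,\qquad\rho=8LD^2 .
\end{equation}
If $H=1$ and $D_0=0$, the same holds with $\rho=0$.
\end{lemma}

Gradients at points shifted by $D$ form an inexact oracle with error of order $LD^2$, and the general bound for accelerated methods multiplies this error by the number of iterations~\cite{dgn}. Lemma~\ref{lem:block} has no such factor $H$. With that factor, the tuning below would give $\kappa^{3/8}$ in place of $\kappa^{1/3}$. The next two lemmas describe the two kinds of pass.

\begin{lemma}\label{lem:half}
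A halving pass that starts with $f(z)-f^\star\le\Delta$ ends with $f(z)-f^\star\le\Delta/2$. It takes $MH\le32\sqrt\kappa$ iterations. If $H=1$, its replicas coincide and lie within $\sqrt{2\Delta/\mu}$ of $x^\star$.
\end{lemma}

\begin{lemma}\label{lem:long}
A long pass that starts with $f(z)-f^\star\le\Delta$ ends with $f(z)-f^\star\le(1+J^2)W\le2^{-J}\Delta$. It takes at most $17J\sqrt\kappa$ iterations. There are at most $\log^*(\Delta_0/W)$ long passes.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Lemmas~\ref{lem:half} and~\ref{lem:long}, between passes we have $f(z)-f^\star\le\Delta$, and at most $32\sqrt\kappa\log_2(\Delta_0/\Delta)$ iterations have been made. A long pass ends with $\Delta>W>\delta$. The first value $\Delta\le\delta$ therefore comes from a halving pass and exceeds $\delta/2$. This gives the iteration count.

Each long pass uses one \texttt{IntSync} step, which accounts for the $\log^*$ term. In a halving pass, $\Delta\le256W=2^{20}\kappa^{3/2}\delta_c$, so $(\Delta/\delta_c)^{1/3}\le102\sqrt\kappa\le7\bar H$. Together with $\max\{1,\lfloor t\rfloor\}\ge t/2$, this gives $H\ge\max\{1,\frac17(\Delta/\delta_c)^{1/3}\}$. The number of \texttt{IntSync} steps in the pass is thus
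\begin{equation}\label{eq:M}
M\le32\sqrt\kappa/H\le224\sqrt\kappa\,\min\{1,(\delta_c/\Delta)^{1/3}\}.
\end{equation}
We sum the minimum in~\eqref{eq:M} over values of $\Delta$ that lie in $(\delta,\Delta_0]$ and halve at each pass. If $\delta\ge\delta_c$, then $R=(\delta_c/\delta)^{1/3}\le1$, and the sum is at most $R/(1-2^{-1/3})\le5R$. If $\delta<\delta_c$, then $R>1$. The values $\Delta>\delta_c$ contribute at most $5$, and there are at most $1+3\log_2R$ other values. In both cases the sum is at most $9\log_2(1+R)$. Part~1 follows since $224\cdot9/\ln2<3000$.

If $\Delta<72\delta_c$, the pass is a halving pass with $H=1$. Its iterations satisfy $k\le32\sqrt\kappa\log_2(2\Delta_0/\Delta)$, that is, $\Delta\le2\Delta_02^{-k/(32\sqrt\kappa)}$. Lemma~\ref{lem:half} gives the bound in Part~2, and the $L$-smoothness of $f$ gives the remaining limits.
\end{proof}

\subsection{A Matching Lower Bound}
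Call a method \emph{replicated} if each replica or output that it forms can be written as
\begin{equation}\label{eq:class}
x_i=x^{(0)}+b+\textstyle\sum_t\alpha_th_i^{(t)},\qquad i\in\mathcal N,
\end{equation}
with $b$ and the real numbers $\alpha_t$ independent of $i$. The sum runs over all past iterations. The vector $b$ lies in the span of the vectors $g^{(t)}$ and $\frac1N\sum_jh_j^{(t)}$ from iterations that precede the latest \texttt{IntSync} step, and $b=0$ before the first such step.

The coefficients and the synchronization times may be random and may depend in any way on the histories of all SSs. The number of iterations is unrestricted. The class contains the algorithm of~\cite{source} with any trigger and any common step sizes, its variants with momentum or restarts, and Algorithm~\ref{alg}.

\begin{prop}\label{prop:lower}
Let $N\ge2$, $\epsilon>0$, $L\ge80\mu>0$ and $0<\delta\le\Delta_0/8$. There are a dimension $n$, functions satisfying \textbf{AS}~\ref{as:f} with $f(x^{(0)})-f^\star\le\Delta_0$, and a rule for choosing errors under \textbf{AS}~\ref{as:e}, for which every replicated method needs at least $\Phi/40-1$ \texttt{IntSync} steps to form a point $x_i$ with $f(x_i)-f^\star\le\delta$. Each $f_i$ can be taken $\ell_i$-strongly convex, with $\ell_i>0$ and $\sum_i\ell_i\ge\mu/3$.
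\end{prop}

By the last sentence, the bound also holds under the stronger assumption of~\cite{source}. The construction is summarized in the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:hard}
Let $K\ge1$, $\nu\ge2$ and $E>0$ satisfy $20K^2\nu^2=\kappa$ and $E\le K^3\delta_c$, and let $S\ge0$ be an integer. There are $\ell_i$-strongly convex functions satisfying \textbf{AS}~\ref{as:f}, with $\ell_i>0$, $\sum_i\ell_i=\mu/3$ and $f(x^{(0)})-f^\star=E$, and an admissible error rule, with the following property. Every point formed by a replicated method after at most $S$ \texttt{IntSync} steps satisfies
\[
f(x_i)-f^\star\ge(E/4)\exp(-3(S+1)/\nu).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume $\Phi>40$. Let $S$ be the largest integer with $S+1<\Phi/40$. On the instance of Lemma~\ref{lem:hard}, reaching accuracy $\delta$ within $S$ steps requires
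\begin{equation}\label{eq:need}
S+1\ge(\nu/3)\ln\big(E/(4\delta)\big).
\end{equation}
If $R\ge2$, take $K=1$, $\nu=\sqrt{\kappa/20}$ and $E=\min\{\Delta_0,\delta_c\}=R^3\delta$. Since $R^3/4\ge\sqrt{1+R}$, the right side of~\eqref{eq:need} is at least $\Phi/(6\sqrt{20})>\Phi/40$.

If $R<2$, then $\Delta_0\ge8\delta$ forces $R^3=\delta_c/\delta$. Take $K=2/R$, $\nu=R\sqrt{\kappa/80}$ and $E=8\delta=K^3\delta_c$. Then $\nu\ge\Phi/\sqrt{80}>2$, and the right side of~\eqref{eq:need} is at least $\Phi\ln2/(3\sqrt{80})>\Phi/40$.

In both cases $E\le\Delta_0$ and~\eqref{eq:need} fails.
\end{proof}

\begin{remark}
Some restriction on the method is needed for a lower bound. If $f_j$ is strongly convex, then $\nabla f_j$ is onto. An unrestricted SS could move to a point where its gradient equals $tv$, and so transmit any vector $v$ with error $\epsilon/t$ for arbitrarily large $t$. Proposition~\ref{prop:lower} does not cover such coding, or other updates that treat individual gradients separately.
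\end{remark}

\section{Comparison of Synchronization Costs}
The comparison here is analytical and concerns orders of growth. We have not optimized the constants. For large $\kappa$ and $\Delta_0\ge8\max\{\delta,\delta_c\}$, formula~\eqref{eq:Phi} gives the following.
\begin{center}
\begin{tabular}{l|cccc}
accuracy $\delta$&$\kappa\eta^2/\mu$&$\eta^2/\mu$&$\delta_c=\kappa^{-1/2}\eta^2/\mu$&$\delta\le\delta_c/2$\\\hline
order of $\Phi$&$1$&$\kappa^{1/3}$&$\kappa^{1/2}$&$\kappa^{1/2}\log(\delta_c/\delta)$
\end{tabular}
\end{center}
Error-free communication alone costs order $\sqrt\kappa\log(\Delta_0/\delta)$ rounds in every column. The inexact links therefore save a factor of order at least $(\delta/\delta_c)^{1/3}$ above $\delta_c$, apart from the $\log^*$ term. Below $\delta_c$, each further halving of the gap costs a replicated method the same order of error-free rounds as if those links were absent.

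For a direct comparison with~\cite{source}, let $\delta=\eta^2/(2\mu)$, which is smaller than the right side of~\eqref{eq:old}. Let $\Delta_0=8\delta$ and $\kappa\ge80$. Algorithm~\ref{alg} then uses $O(\kappa^{1/3})$ \texttt{IntSync} steps on every instance. Now take $f_i(\xi,\zeta)=(\mu\xi^2+L\zeta^2)/(2N)$ on $\R^2$, start at $(\sqrt8\,\eta/\mu,0)$, and let the realized errors vanish. The algorithm of~\cite{source} synchronizes after a single iteration whenever $r\|h_i\|<\epsilon N$. This always holds here, because $\|h_i\|\le\sqrt8\,\eta$ and $r<\kappa^{-1/2}$. After $k$ iterations its gap is at least $(1-1/\kappa)^{2k}\Delta_0\ge(1-2k/\kappa)\Delta_0$. It therefore needs at least $7\kappa/16$ \texttt{IntSync} steps.

\section{Conclusion}
Gradient exchanges with bounded errors, combined with error-free averaging, give exact convergence at the accelerated rate. The number of averaging steps that replicated methods need is $\Phi$ in~\eqref{eq:Phi}, up to absolute constants and an additive iterated logarithm. That last term vanishes when $\Delta_0\le W$, and we do not claim that it is necessary otherwise. At the error floor of inexact gradient descent, the optimal dependence on the condition number in this class is $\kappa^{1/3}$.

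\appendix
We use the following standard inequalities for a convex $L'$-smooth function $\varphi$ on $\R^n$~\cite[Thm.~2.1.5]{nesterov}:
\begin{equation}\label{eq:std}
\frac1{2L'}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x)}{y-x}\le\frac{L'}2\|y-x\|^2 .
\end{equation}
If also $\varphi\ge0$, the choice $y=x-\nabla\varphi(x)/L'$ in the upper bound gives $\|\nabla\varphi(x)\|^2\le2L'\varphi(x)$.

\subsection{Derivation of~\eqref{eq:drift}}
We have $w_i^{(k)}=c_i-c-\beta_k^{-1}\sum_{t<k}a_t\epsilon_i^{(t)}$ and $A_k/\beta_k=AA_k/(A+A_k)\le\lambda$. This proves the first bound. The second follows from
\begin{equation}\label{eq:avgw}
u_i-u=\frac1A\sum_{k<H}a_kw_i^{(k+1)} .
\end{equation}
For the third, use $\beta_{k+1}-\beta_k=a_k/A$ and $2\beta_k-1\le\beta_k^2\le\beta_k\beta_{k+1}$ to get
\[
\|w_i^{(k+1)}-w_i^{(k)}\|\le\frac{a_k\eta}{\beta_{k+1}}+A_k\eta\Big(\frac1{\beta_k}-\frac1{\beta_{k+1}}\Big)=a_k\eta\,\frac{2\beta_k-1}{\beta_k\beta_{k+1}}\le a_k\eta .
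\]

\subsection{Proof of Lemma~\ref{lem:block}}
If $H=1$ and $D_0=0$, then every replica equals $c$, $\bar g=\nabla f(c)$, and $u=c-\lambda\nabla f(c)$ with $\lambda=1/(8L)$. The claim follows from~\eqref{eq:std}, with $m$ the tangent of $f$ at $c$. Now let $H\ge2$. Sums over $k$ run from $0$ to $H-1$.

\emph{Step 1: the affine minorant.} Put $g_{ik}=\nabla f_i(x_i^{(k)})$ and
\[
l_{ik}(y)=f_i(x_i^{(k)})+\ip{g_{ik}}{y-x_i^{(k)}},\qquad V_i=\sum_k\frac{a_k}A\|g_{ik}-\bar g_i\|^2,\qquad m_i=\sum_k\frac{a_k}Al_{ik}+\frac{V_i}{2L_i}.
\]
By~\eqref{eq:std}, $f_i(y)\ge l_{ik}(y)+\|\nabla f_i(y)-g_{ik}\|^2/(2L_i)$. Average this with the weights $a_k/A$. The weighted mean squared distance to the $g_{ik}$ is smallest at their mean $\bar g_i$, so $f_i\ge m_i$. Hence $m=\sum_im_i$ is an affine minorant of $f$ with gradient $\bar g$. Also write $l_k=\sum_il_{ik}$, which has gradient $g^{(k)}$.

\emph{Step 2: progress along each replica.} By~\eqref{eq:block}, $u_i^{(k+1)}-x_i^{(k)}=(a_k/A_{k+1})(v_i^{(k+1)}-v_i^{(k)})$. Smoothness, $l_{ik}\le f_i$ and $a_k^2/A_{k+1}\le1/(2L)$ give
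\[
A_{k+1}f_i(u_i^{(k+1)})\le A_kf_i(u_i^{(k)})+a_kl_{ik}(v_i^{(k+1)})+\frac{L_i}{4L}\|v_i^{(k+1)}-v_i^{(k)}\|^2 .
\]
By~\eqref{eq:drift}, the last squared norm is at most $2\|v^{(k+1)}-v^{(k)}\|^2+2a_k^2\eta^2$. Summing over $i$ and $k$, and using $\sum_ka_k^2\le A^2$, we obtain
\begin{equation}\label{eq:sum}
A\sum_if_i(u_i)\le T+\sum_{i,k}a_k\ip{g_{ik}}{w_i^{(k+1)}}+\frac{A^2\eta^2}2,\qquad
T\triangleq\sum_k\Big(a_kl_k(v^{(k+1)})+\frac12\|v^{(k+1)}-v^{(k)}\|^2\Big).
\end{equation}

\emph{Step 3: bounding the two sums.} The function $\Psi_k(y)=\sum_{t<k}a_tl_t(y)+\frac{\beta_k}2\|y-c\|^2$ is $1$-strongly convex with minimizer $v^{(k)}$. Therefore
\[
\Psi_{k+1}(v^{(k+1)})\ge\Psi_k(v^{(k)})+\frac12\|v^{(k+1)}-v^{(k)}\|^2+a_kl_k(v^{(k+1)})+\frac{a_k}{2A}\|v^{(k+1)}-c\|^2 .
\]
Sum over $k$. We have $\min\Psi_0=0$ and $\beta_H=2$, and Jensen's inequality gives $\sum_k(a_k/A)\|v^{(k+1)}-c\|^2\ge\|u-c\|^2=\|p\|^2$. Thus
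\begin{equation}\label{eq:T}
T\le\min\Psi_H-\frac12\|p\|^2=\sum_ka_kl_k(c)-\frac{A^2}4\|\bar g\|^2-\frac12\|p\|^2 .
\end{equation}
Next, write $g_{ik}=\bar g_i+(g_{ik}-\bar g_i)$. Young's inequality, \eqref{eq:avgw} and~\eqref{eq:drift} give
\begin{equation}\label{eq:cross}
\sum_k\frac{a_k}A\ip{g_{ik}}{w_i^{(k+1)}}\le\ip{\bar g_i}{u_i-u}+\frac{V_i}{2L_i}+\frac{L_iD^2}2 .
\end{equation}
Let $F_i=f_i-m_i$. Insert~\eqref{eq:T} and~\eqref{eq:cross} in~\eqref{eq:sum} and divide by $A$. The terms $V_i/(2L_i)$ combine with $\sum_k(a_k/A)l_k(c)$ to form $m(c)$. Since $\sum_im_i(u_i)=m(c)-\ip{\bar g}p+\sum_i\ip{\bar g_i}{u_i-u}$, we get
\begin{equation}\label{eq:F}
\sum_iF_i(u_i)\le\ip{\bar g}p-\frac A4\|\bar g\|^2-\frac{\|p\|^2}{2A}+\frac{LD^2+A\eta^2}2 .
\end{equation}

\emph{Step 4: passing to the common point.} Each $F_i$ is nonnegative, convex and $L_i$-smooth. Hence
\[
F_i(u)\le F_i(u_i)+\|\nabla F_i(u_i)\|D+\frac{L_iD^2}2\le F_i(u_i)+\frac{\|\nabla F_i(u_i)\|^2}{2L_i}+L_iD^2\le2F_i(u_i)+L_iD^2 .
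\]
Combining this with~\eqref{eq:F} and $f(u)=m(c)-\ip{\bar g}p+\sum_iF_i(u)$ yields
\[
f(u)\le m(c)+\ip{\bar g}p-\frac{\|p\|^2}A-\frac A2\|\bar g\|^2+2LD^2+A\eta^2\le m(c)-\frac A4\|\bar g\|^2+2LD^2+A\eta^2 .
\]
Finally, $D\ge A\eta/2$ and $LA\ge3/4$ imply $A\eta^2\le6LD^2$. As $A/4=\lambda/2$, this proves~\eqref{eq:step}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:half}}
Since $H\le17\sqrt\kappa$, and $\lceil t\rceil\le2t$ for $t\ge1/2$, we have $MH\le32\sqrt\kappa$.

Let $z_s,q_s$ be the values of $z,q$ before block $s$, and let $c$ be the center of that block. Put $b_s=\lambda(s+1)/2$ and $B_s=\lambda s(s+1)/4$. Then
\[
B_{s+1}=B_s+b_s,\qquad b_s^2\le\lambda B_{s+1},\qquad B_{s+1}c=B_sz_s+b_sq_s .
\]
By~\eqref{eq:recover}, $z_{s+1}$ is the virtual endpoint of the block. Lemma~\ref{lem:block} applies with $D_0=0$, so $\rho=8L\lambda^2\eta^2$ if $H\ge2$ and $\rho=0$ if $H=1$. It gives
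\begin{align*}
B_{s+1}f(z_{s+1})&\le B_sm(z_s)+b_sm(q_s)-\tfrac12b_s^2\|\bar g\|^2+B_{s+1}\rho\\
&\le B_sf(z_s)+b_sf^\star+b_s\ip{\bar g}{q_s-x^\star}-\tfrac12b_s^2\|\bar g\|^2+B_{s+1}\rho .
\end{align*}
Since $q_{s+1}=q_s-b_s\bar g$, the quantity $P_s=B_s(f(z_s)-f^\star)+\frac12\|q_s-x^\star\|^2$ satisfies $P_{s+1}\le P_s+B_{s+1}\rho$. Strong convexity gives $P_0\le\Delta/\mu$. Hence
\[
f(z_M)-f^\star\le\frac{4\Delta}{\mu\lambda M^2}+M\rho .
\]
The first term is at most $\Delta/4$, because $\lambda M^2\ge(HM)^2/(16L)\ge16/\mu$. If $H\ge2$, then $\lambda\le3H^2/(32L)$ and $H^3\le\Delta/(9\delta_c)$, so
\[
M\rho\le\frac{32\sqrt\kappa}H\cdot8L\eta^2\Big(\frac{3H^2}{32L}\Big)^2=\frac94H^3\delta_c\le\frac\Delta4 .
\]
This proves $f(z_M)-f^\star\le\Delta/2$ for every $H$.

If $H=1$, then $P_s\le P_0$, so $z_0$ and all $q_s$ lie in the ball of radius $\sqrt{2\Delta/\mu}$ about $x^\star$. Each center is a convex combination of $z_s$ and $q_s$. The point $z_{s+1}=c-\nabla f(c)/(8L)$ is no farther from $x^\star$ than $c$, since~\eqref{eq:std} implies $\ip{\nabla f(c)}{c-x^\star}\ge\|\nabla f(c)\|^2/L$. By induction all centers lie in the ball, and the replicas equal the centers.\hfill$\square$

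\subsection{Proof of Lemma~\ref{lem:long}}
We have $16\sqrt\kappa\le\bar H\le17\sqrt\kappa$. This gives the iteration count, and also $16/\mu\le\lambda\le20/\mu$. Take $z$ as the virtual center of the first block, and the preceding virtual endpoint as the virtual center of each later block. By~\eqref{eq:drift} and induction, block $j$ admits $D=j\lambda\eta$. By~\eqref{eq:recover}, the \texttt{IntSync} step returns the last virtual endpoint.

In each block, Lemma~\ref{lem:block} and $m(c)\le f^\star+\ip{\bar g}{c-x^\star}$ give
\[
f(u)-f^\star\le\frac{\|c-x^\star\|^2}{2\lambda}+8LJ^2\lambda^2\eta^2\le\frac{f(c)-f^\star}{16}+3200J^2\frac{L\eta^2}{\mu^2}.
\]
Since $3200\cdot16/15<2^{12}$, the final gap is at most $16^{-J}\Delta+J^2W\le(1+J^2)W$. Moreover $J\ge3$ and $\Delta>16^{J-1}W$, so $(1+J^2)W\le8^JW/16\le2^{-J}\Delta$.

In particular, the first long pass has $J\le\log_2(\Delta_0/W)$. Another long pass follows only if $1+J^2>256$, that is, $J\ge16$. Its parameter is then
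\[
\lceil\log_{16}(1+J^2)\rceil\le\tfrac54+\tfrac12\log_2J\le\log_2J .
\]
Every long pass has $J\ge3$, so there are at most $\log^*(\Delta_0/W)$ of them.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hard}}
We take a function that must be solved one coordinate at a time, and attach an auxiliary variable that magnifies link errors by a factor of order $K$. The gradients in the auxiliary variable will cancel in the sum over the SSs.

\emph{Step 1: a chain with bounded coupling.} Put
\[
d=S+1+\lceil\nu\rceil,\qquad\tau=1-1/\nu,\qquad\Lambda=\mu\nu(\nu-1),\qquad G=\sqrt{2\mu\nu E}.
\]
The hypotheses give $G^2\le2\mu\nu K^3\delta_c=2K^2\eta^2/\sqrt{20}$, so $G\le K\eta$. Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(t)=\max\{-G,\min\{G,\Lambda t\}\}$. On $\R^d$ define
\[
\psi(y)=\frac\mu2\|y\|^2-Gy_1+\sum_{r=1}^{d-1}\chi(y_r-y_{r+1})+\frac\Lambda{2\nu}y_d^2 .
\]
This function is $\mu$-strongly convex, and it is smooth with constant $\mu+4\Lambda\le\mu(4\nu^2-1)$.

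Let $y_r^\star=G\tau^{r-1}/(\mu\nu)$. Then $\Lambda(y_r^\star-y_{r+1}^\star)=G\tau^r\in(0,G)$ and $\Lambda y_d^\star/\nu=G\tau^d$. Hence $\partial_r\psi(y^\star)=\mu y_r^\star-G\tau^{r-1}+G\tau^r=0$ for every $r$, and $y^\star$ minimizes $\psi$. Near $y^\star$, $\psi$ is a quadratic form minus $Gy_1$, so $\psi(y^\star)=-Gy_1^\star/2=-E$. Also $\psi(0)=0$.

Let $\mathcal E_s$ be the span of the first $s$ unit vectors $e_1,\dots,e_s$, with $\mathcal E_0=\{0\}$. For $0\le s\le S$,
\begin{equation}\label{eq:chain}
y\in\mathcal E_s\quad\Longrightarrow\quad\nabla\psi(y)\in\mathcal E_{s+1}\ \text{ and }\ |\partial_{s+1}\psi(y)|\le G .
\end{equation}
Indeed, this partial derivative is $-G$ if $s=0$ and $-\chi'(y_s)$ otherwise. For $y\in\mathcal E_{S+1}$, strong convexity gives
\begin{equation}\label{eq:tail}
\psi(y)-\psi(y^\star)\ge\frac\mu2\sum_{r=S+2}^d(y_r^\star)^2=\frac E\nu\,\tau^{2(S+1)}\,\frac{1-\tau^{2\lceil\nu\rceil}}{1-\tau^2}\ge\frac E4\exp\Big(-\frac{3(S+1)}\nu\Big).
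\end{equation}
Here we used $1-\tau^2\le2/\nu$ and $\exp(-3)<1/16\le\tau^{2\nu}\le1/2$.

\emph{Step 2: the local objectives.} Choose numbers $\omega_i$ with $\sum_i\omega_i=0$ and $1/2\le|\omega_i|\le1$. For example, use pairs $(1,-1)$, together with one triple $(1,-\frac12,-\frac12)$ if $N$ is odd. Put $\pi_i=\omega_i^2/\sum_j\omega_j^2$, so that $\sum_i\pi_i=1$ and $\sum_i\pi_i/\omega_i=0$. Let $x^{(0)}=0$, and for $x=(\xi,\zeta)\in\R^d\times\R^d$ define
\[
f_i(\xi,\zeta)=\pi_i\Big[\psi\big(\xi+K\zeta/\omega_i\big)+\frac\mu2\|K\zeta/\omega_i\|^2\Big].
\]
The smoothness constant of $f_i$ is at most
\[
\pi_i\mu\big[(1+4K^2)(4\nu^2-1)+4K^2\big]\le20\pi_i\mu K^2\nu^2=\pi_iL,
\]
so we may take $L_i=\pi_iL$.

Let $Q_i(x)=\|\xi+K\zeta/\omega_i\|^2+\|K\zeta/\omega_i\|^2$. Then $f_i-\frac{\mu\pi_i}2Q_i$ is convex. Since $K/|\omega_i|\ge1$, we have $Q_i(x)\ge\|x\|^2/3$, which allows $\ell_i=\pi_i\mu/3$. In $\sum_i\pi_iQ_i$ the cross terms cancel, leaving at least $\|x\|^2$. Thus $f$ is $\mu$-strongly convex. Finally, Jensen's inequality gives
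\begin{equation}\label{eq:jensen}
f(\xi,\zeta)\ge\psi(\xi)=f(\xi,0).
\end{equation}
Hence $f^\star=-E$ and $f(x^{(0)})-f^\star=E$.

\emph{Step 3: the errors.} Consider the linear spaces of $N$-tuples
\[
\mathcal V_s=\big\{\big((\xi,\omega_i\zeta)\big)_{i\in\mathcal N}:\ \xi,\zeta\in\mathcal E_{s+1},\ \xi+K\zeta\in\mathcal E_s\big\},
\]
which satisfy $\mathcal V_s\subset\mathcal V_{s+1}$. Suppose that $s\le S$ \texttt{IntSync} steps have taken place and that the tuple of replicas lies in $\mathcal V_s$. With $y=\xi+K\zeta\in\mathcal E_s$,
\[
\nabla f_i(\xi,\omega_i\zeta)=\Big(\pi_i\nabla\psi(y),\ \frac{K\pi_i}{\omega_i}\big(\nabla\psi(y)+\mu K\zeta\big)\Big),\qquad\text{so}\qquad g=(\nabla\psi(y),0).
\]
Put $\sigma=\partial_{s+1}\psi(y)$ and choose
\[
\epsilon_{ij}=\Big(0,\ -\frac{\omega_i\sigma}{K(N-1)}\,e_{s+1}\Big),\qquad j\ne i .
\]
In any other situation choose zero errors. By~\eqref{eq:chain} and $G\le K\eta$, these errors have norm at most $\epsilon$. They give
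\[
h_i=\big(\nabla\psi(y),\ -\omega_i\sigma e_{s+1}/K\big).
\]
Since $\nabla\psi(y)-\sigma e_{s+1}\in\mathcal E_s$, the tuple $(h_i)_i$ lies in $\mathcal V_s$. Also $\frac1N\sum_ih_i=g$, and the constant tuple $(g,\dots,g)$ lies in $\mathcal V_{s+1}$.

In~\eqref{eq:class}, this constant tuple becomes available only after a further \texttt{IntSync} step. By induction over the iterations, every tuple formed after $s\le S$ such steps therefore lies in $\mathcal V_s$, whatever the coefficients. In particular, its $\xi$-component lies in $\mathcal E_{S+1}$. Now~\eqref{eq:jensen} and~\eqref{eq:tail} prove the lemma.\hfill$\square$

\subsection{Analysis on a General Connected Graph}
The extension to connected graphs in~\cite{source} assumes bounded gradients, which a strongly convex function on $\R^n$ cannot have. No such assumption is needed if the SSs may relay partial sums. Spanning-tree summation is standard (see, e.g.,~\cite{scaman}), and we only need to count its errors.

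Fix a spanning tree of an undirected connected graph, and let each transmission suffer an error of norm at most $\epsilon$. To each tree neighbor $i$, SS $j$ sends its own gradient plus the messages received from its other tree neighbors. By induction from the leaves, $i$ receives the sum of the gradients on $j$'s side of the edge, with an error of at most $\epsilon$ times the number of SSs on that side. SS $i$ forms $h_i$ by adding its own gradient to all received messages. Then $\|h_i-g\|\le(N-1)\epsilon$, which is~\eqref{eq:h}. The same procedure over error-free links implements \texttt{IntSync}.

The proof of Proposition~\ref{prop:upper} uses \textbf{AS}~\ref{as:e} only through~\eqref{eq:h}. The proposition therefore holds on every connected graph with the same constants. Each iteration takes $2(N-1)$ transmissions and a number of time slots equal to the diameter of the tree. Proposition~\ref{prop:lower} is asserted for the fully connected network only.

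\end{document}
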